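# One-point Crossover on Trees Can Amplify Exponentially Small Differences without Selection

Claude

*Autonomous unpublished manuscript*

**Keywords:** genetic programming, one-point crossover, schema theory, population size, quadratic dynamical systems

## Abstract

Iterating an exact schema theorem gives the infinite-population model of an evolutionary algorithm. For crossover on strings without selection, populations of polynomial size are known to follow this model. We show that this is false for Poli and Langdon's one-point crossover on trees. With constant fitness, we construct distributions of binary trees with at most $n$ nodes in which crossover turns a difference of $2^{-\Omega(n^{1/12})}$ into a constant difference in a schema frequency, within $O(n^{1/4})$ generations. As a result, for worst-case initial populations, the model can mispredict expected schema frequencies by a constant even at population size $2^{\Omega(n^{1/12})}$. Approximating its predictions is PP-hard when the initial distribution is given by a sampling circuit. The cause is that the crossover point is uniform over the parents' common links. If it is drawn independently of the parents, and discarded when it is not common to both, then polynomial populations again suffice in the absence of selection and mutation.

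## 1 Introduction

Poli and Langdon [8] introduced one-point crossover to make Genetic Programming (GP) resemble a genetic algorithm (GA). The two parents are aligned from the root, a common link is chosen uniformly, and the subtrees below it are exchanged. In their account a run begins with a competition between *hyperspaces*, the schemata that fix only the shape of a program. Once a single shape remains, GP is a GA.

A schema theorem looks one generation ahead, and to look further one iterates it. We ask whether this is legitimate while several shapes are present. We take the case that should be easiest, in which all programs have the same fitness. For a GA the answer is then yes, provided the population has polynomial size [11]. One would expect the same of trees, since one-point crossover only exchanges material between matching positions.

The answer is no. Fix a positive crossover probability, any point mutation rate, and a function set containing a binary function. For every large integer $b$ we construct programs with $O(b^{12})$ nodes for which the following hold.

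- Two initial distributions at total variation distance $2^{-b}$ give some hyperspace frequencies that differ by a constant after $O(b^3)$ generations (Theorem 5).
- For every even $M$ between a constant multiple of $b^6$ and $2^b$, there is a population of $M$ programs for which the iterated schema equation mispredicts the expected frequency of a hyperspace by a constant (Theorem 6).
- If the initial distribution is specified by a sampling circuit, approximating the predicted frequencies to a small constant accuracy is PP-hard (Theorem 7).

We also show that these effects disappear under a small change in the way the crossover point is chosen (Theorem 9).

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 constructs the programs, and Section 5 derives the amplification theorem. Section 6 draws its consequences, and Section 7 analyses the modified operator. Sections 8 and 9 discuss the results.

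## 2 Previous Work on Crossover without Selection

### 2.1 GA crossover

Geiringer [5] showed that repeated crossover drives a distribution of strings to the product of its marginals. Rabani, Rabinovich and Sinclair [11] bounded the rate of convergence. They also proved that populations of polynomial size approximate the infinite-population model. Caputo and Parisi [2] obtained approximations that are uniform in time. In all of this work the exchanged positions are chosen independently of the parents.

The absence of selection matters. With selection, recombination of strings can be chaotic [14].

### 2.2 General quadratic systems

Crossover belongs to the symmetric quadratic dynamical systems of Rabinovich, Sinclair and Wigderson [12]. Arora, Rabani and Vazirani [1] proved that simulating quadratic systems is PSPACE-hard. Pudlák [10] obtained the same computational power from context-sensitive crossing over.

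These are the closest negative results to ours. They reach a larger complexity class, but they do so by designing the mating rules. Here the operator is a standard one and is fixed, so that only the initial population can be chosen. On the positive side, Caputo and Sinclair [3] showed that exchange dynamics for the Ising model, whose rates depend on the parents, converge rapidly when the interactions are weak.

### 2.3 GP with one-point crossover

The lower bound of [8] was made exact by Poli [7]. Poli, McPhee and Rowe [9] extended the exact theory to homologous crossovers and gave a Markov chain model. Mitavskiy and Rowe [6] proved a Geiringer theorem for trees. These results describe one step or the long-run limit. To our knowledge, neither a superpolynomial lower bound on population size nor a hardness result was known for this operator without selection.

Our construction borrows two ideas from chemistry. One is Frank's mechanism for amplifying an asymmetry [4], in which two mirror-image species replicate themselves and destroy each other. The other is to drive reactions with abundant "fuel" species, as is done in DNA computing [13].

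## 3 Runs and the Infinite-population Model

The *address* of a node is the sequence of child indices leading to it from the root. A link is named by the address of its lower end. The *route* of a program to one of its addresses $e$ consists of $e$ and the arities of the proper ancestors of $e$.

**Definition 1 (One-point crossover).** *The* common links *of programs $g$ and $g'$ are the non-root addresses that occur in both with the same route. With probability $p_c$, a common link $e$ is chosen uniformly, and the offspring is $g$ with its subtree at $e$ replaced by that of $g'$. Otherwise, or if there is no common link, the offspring is $g$.*

Fitness is constant throughout the paper. Let $\Phi(x)$ be the distribution of the offspring of two independent parents with distribution $x$.

**Definition 2 (Run and model).** *A* run *with population size $M$ is a sequence $z_0,z_1,\dots$ in which $z_0$ is the empirical distribution of $M$ programs and $z_{t+1}$ is the empirical distribution of $M$ independent draws from $\Phi(z_t)$. The* model *started at $x_0$ is the sequence $x_t=\Phi^t(x_0)$.*

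Thus $E[z_{t+1}(H)\mid z_t]=\Phi(z_t)(H)$ for every schema $H$. This is the exact schema theorem, and the model is its iterate.

In Sections 4–6 we follow only shapes, and we identify a shape with its hyperspace. The distribution of the offspring's shape depends only on the parents' shapes, and point mutation does not change shapes. Those sections therefore apply at every point mutation rate.

We fix $p_c\in(0,1]$. The norm $\|\cdot\|$ is the $\ell^1$ norm, and $C$ denotes constants depending only on $p_c$.

## 4 A Family of Shapes

Parents that share a large subtree spend most of their crossovers inside it, where nothing changes. We use this to control the rates at which different shapes recombine.

Let $a$ be a positive even integer, to be fixed in Section 5.4, and let $b$ be a large integer. Put

$$L=ab^2,\qquad \varepsilon=1/L,\qquad h=p_c\varepsilon/128 .$$

**Definition 3 (Tags and slots).** *There are ten* tags *$i^s$, where $i\in\{0,1,2,3,4\}$ and $s\in\{+,-\}$. Each unordered pair of distinct tags has a kind and a weight:*

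- *$2^+2^-$ and $3^+3^-$ are* strong, *with weight $2$;*
- *$1^s2^s$, $2^s3^s$, $3^s4^s$, $0^s2^s$ and $0^s3^s$ are* weak, *with weight $L^5$;*
- *all other pairs are* blocked, *with weight $L^6$.*

*A* slot *is one of the 90 ordered pairs of distinct tags, and has the weight of the corresponding unordered pair. The total weight of a set $I$ of slots is $w(I)$.*

Let $\sigma$ reverse the signs of tags. Fix a binary tree consisting of a root and two identical halves with 45 leaves each. Assign the slots to its leaves so that corresponding leaves of the two halves receive $(u,v)$ and $(\sigma u,\sigma v)$.

For each of the three weights, fix a binary tree with that many links, called a *pad*. The *rack* of a set $I$ of slots is obtained from the 90-leaf tree by replacing the leaf of every slot in $I$ with the pad of its weight.

**Definition 4 (Cells).** *For sets of slots $I$ and $J$, the* cell *$(I,J)$, with* row *$I$ and* column *$J$, is the following shape. The left subtree of the root is the rack of $I$. The right subtree is a chain of $L^4$ binary nodes, each having a terminal as its left child. The right child of each chain node is the next one, and the right subtree of the last is the rack of $J$.*

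Every cell has $O(L^6)=O(b^{12})$ nodes. The common links of $(I,J)$ and $(I',J')$ fall into three groups.

1. There are $L^4+1$ *spine links* on the path from the root to the right rack. Each produces the offspring $(I,J')$.
2. There are $L^4$ links to the terminals of the chain, and $w(I\cap I')+w(J\cap J')$ links inside shared pads. Each reproduces the first parent.
3. There are 357 *rack links*: 178 in each rack, not counting pads, and the link to the left rack. Each produces some cell.

So the set of cells is closed under crossover. A spine link is used with probability

$$\kappa=\frac{p_c(L^4+1)}{2L^4+358+w(I\cap I')+w(J\cap J')},$$

and for every distribution $x$ on cells,

$$\Phi(x)(I,J)=x(I,J)+\sum_{I',J'}\kappa\,\big[x(I,J')x(I',J)-x(I,J)x(I',J')\big]+\mathcal E(x)(I,J).\tag{1}$$

The quadratic term $\mathcal E$ accounts for the rack links. Any pair of parents uses these with probability $O(\varepsilon^4)$, so

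$$\|\mathcal E(x)\|\le C\varepsilon^4,\qquad \|\mathcal E(x)-\mathcal E(x')\|\le C\varepsilon^4\|x-x'\|.$$

For a tag $u$, let $I_u$ be the set of slots in which $u$ occurs. Rows and columns of this form are *proper*. A cell is proper if its row and column are both proper, and from now on $(u,v)$ denotes the cell $(I_u,I_v)$.

If $u\ne u'$ then $w(I_u\cap I_{u'})$ is twice the weight of the pair $uu'$. Also $w(I_u)\ge L^6$. Hence, for proper parents $(u,v)$ and $(u',v')$ and large $b$,

$$\kappa=\begin{cases}\kappa_0\in[p_c/3,\,1/2]&\text{if $uu'$ and $vv'$ are both strong,}\\ 64h+O(\varepsilon^2)&\text{if one is strong and the other weak,}\\ 32h+O(\varepsilon^2)&\text{if both are weak,}\\ O(\varepsilon^2)&\text{otherwise.}\end{cases}\tag{2}$$

In the first three cases we say that the parents *react*, with products $(u,v')$ and $(u',v)$. The reaction is *fast* in the first case and *slow* in the other two.

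The map $\sigma$ acts on cells by exchanging the two halves of each rack. It takes $(u,v)$ to $(\sigma u,\sigma v)$. Since it permutes addresses and preserves ancestry, it commutes with $\Phi$. We call $d=x-\sigma x$ the *asymmetry* of $x$.

## 5 Amplification Theorem

We estimate separately the effects of rack links, slow reactions and fast reactions, and then combine them.

### 5.1 Effect of Rack Links

For any vector $y$ on cells put

$$\iota(y)=\sum_{I\text{ improper}}\|y(I,\cdot)\|+\sum_{J\text{ improper}}\|y(\cdot,J)\|.$$

The sum in Equation 1 preserves the mass of every row and every column. Therefore

$$\iota(\Phi x)\le\iota(x)+C\varepsilon^4.\tag{3}$$

Apart from $\mathcal E$, Equation 1 multiplies the row vector $x(I,\cdot)$ by a stochastic matrix whose off-diagonal entry $(J,J')$ is $\sum_{I'}\kappa\,x(I',J')$. Replacing $x$ by $\sigma x$ changes each row of this matrix by at most $2\|d\|$ in norm. So, apart from $\mathcal E$, the new asymmetry in row $I$ has norm at most

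$$\|d(I,\cdot)\|+2\|x(I,\cdot)\|\,\|d\|.$$

The same holds for columns. Summing over improper rows and columns gives

$$\iota(\Phi x-\sigma\Phi x)\le\iota(d)+C\big(\iota(x)+\varepsilon^4\big)\|d\|.\tag{4}$$

### 5.2 Effect of Slow Reactions

Let $u\mapsto u^*$ exchange $1^s$ with $4^s$ and $2^s$ with $3^s$, and fix $0^s$. The rotation $\tau(u,v)=(v,u^*)$ has order four. It preserves reactions, their products and their rates. For $k$ modulo 4 define

$$F_k^s=\tau^k(1^s,2^s),\qquad X_k^s=\tau^k(2^s,2^s),\qquad Y_k^s=\tau^k(2^s,1^s),$$
$$Z_k^s=\tau^k(2^s,0^s),\qquad P_k^s=\tau^k(2^s,2^{-s}),\qquad O^s=(0^s,0^{-s}).$$

Table 1 shows those whose two tags have the same sign. The $P_k^s$ are the eight cells $(i^s,j^{-s})$ with $i,j\in\{2,3\}$.

**Table 1:** The named cells whose row and column have the same sign.

| row \ column | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| **0** | | | $Z_3$ | $Z_1$ | |
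| **1** | | | $F_0$ | $Y_1$ | |
| **2** | $Z_0$ | $Y_0$ | $X_0$ | $X_1$ | $F_1$ |
| **3** | $Z_2$ | $F_3$ | $X_3$ | $X_2$ | $Y_2$ |
| **4** | | | $Y_3$ | $F_2$ | |

The ten cells $F_k^s$ and $O^s$ are the *fuels*. Let $x^*$ give mass $1/32$ to each $F_k^s$ and $12/32$ to each $O^s$. The 32 cells named $X$, $Y$, $Z$ or $P$ are *active*. Proper cells that are neither fuels nor active are *waste*.

The cells that react with $F_0^s$ have row $2^s$ and column $3^s$, $1^s$, $0^s$ or $2^{-s}$. Those that react with $O^s$ have row $2^s$ or $3^s$ and column $2^{-s}$ or $3^{-s}$. Applying $\tau$, we obtain the complete list of reactions with a fuel as a parent:

$$\begin{aligned}
X_{k+1}^s+F_k^s&\to X_k^s+Y_{k+1}^s&&(h)\\
Y_k^s+F_k^s&\to X_k^s+\text{waste}&&(h)\\
Z_k^s+F_k^s&\to X_k^s+\text{waste}&&(h)\\
P_k^s+F_k^s&\to X_k^s+\text{waste}&&(2h)\\
P_k^s+\text{one of }O^\pm&\to\text{waste}+\text{waste}&&(12h).
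\end{aligned}$$

The number in brackets is the leading term of $\kappa$ times the mass of the fuel under $x^*$. All these reactions are slow, and no two fuels react.

Expand the slow reactions in Equation 1 about $x^*$, using the leading terms in Equation 2, and write $W=\|x-x^*\|$. The constant term is zero, and the quadratic term has norm at most $C\varepsilon W^2$. The linear term is $hAx$, where $A$ is a fixed matrix that commutes with $\sigma$ and reads only active coordinates. On active cells,

$$\begin{aligned}
(Ax)(X_k^s)&=-x(X_k^s)+x(X_{k+1}^s)+x(Y_k^s)+x(Z_k^s)+2x(P_k^s),\\
(Ax)(Y_k^s)&=x(X_k^s)-x(Y_k^s),\\
(Ax)(Z_k^s)&=-x(Z_k^s),\\
(Ax)(P_k^s)&=-14\,x(P_k^s).
\end{aligned}\tag{5}$$

Let $V$ be the space of vectors $d$ on proper cells with $\sigma d=-d$. On $V$ the matrix $A$ is block triangular. Fuels and waste contribute the eigenvalue $0$, the $Z$ cells contribute $-1$, and the $P$ cells contribute $-14$. A Fourier transform in $k$ shows that the other eight eigenvalues are the numbers $\zeta-1$ with

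$$\zeta^2-\omega\zeta-1=0,\qquad\omega^4=1.$$

The roots $\zeta$ are $(\pm1\pm\sqrt5)/2$ and $(\pm\mathrm i\pm\sqrt3)/2$. So $\lambda=(\sqrt5-1)/2$ is a simple eigenvalue on $V$, and every other eigenvalue has real part at most $0$.

By Equation 5 and the identity $\lambda^2+\lambda=1$, the functional

$$\ell(d)=\sum_{k}\Big[d(X_k^+)+\lambda\,d(Y_k^+)+\lambda\,d(Z_k^+)+\frac{2}{14+\lambda}\,d(P_k^+)\Big]\tag{6}$$

satisfies $\ell(Ad)=\lambda\ell(d)$. Let $\xi\in V$ be the eigenvector for $\lambda$ with $\ell(\xi)=1$.

By rescaling a Jordan basis, we can give $V\cap\ker\ell$ a Euclidean norm $|\cdot|$ in which $\langle Ay,y\rangle\le\frac\lambda8|y|^2$. For small $h$ it follows that

$$|y+hAy|\le(1+h\lambda/4)\,|y|\qquad(y\in V\cap\ker\ell).\tag{7}$$

### 5.3 Effect of Fast Reactions

The slow reactions amplify the symmetric part of the active population as well as its asymmetry. Unchecked, this growth would use up the fuel long before an exponentially small asymmetry became visible. The fast reactions prevent this. They are exactly

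$$X_k^++X_k^-\ \rightleftharpoons\ P_k^++P_k^-,$$

with net fluxes

$$\Psi_k=\kappa_0\big[x(X_k^+)x(X_k^-)-x(P_k^+)x(P_k^-)\big].$$

Their contribution $S(x)$ to Equation 1 subtracts $\Psi_k$ from each of $X_k^\pm$ and adds it to each of $P_k^\pm$. In particular $S(\sigma x)=S(x)$, so *the fast reactions cancel exactly in the equation for the asymmetry*.

Write $\bar X_k=\frac12\big(x(X_k^+)+x(X_k^-)\big)$, and define $\bar Y_k$, $\bar Z_k$ and $\bar P_k$ in the same way. Then

$$\Psi_k\ge\kappa_0\big(\bar X_k^2-\bar P_k^2-\|d\|^2\big).\tag{8}$$

### 5.4 Theorem

On proper cells we now have

$$\Phi(x)=x+hAx+S(x)+r(x).\tag{9}$$

The remainder $r$ has four parts: the quadratic term of Section 5.2, the $O(\varepsilon^2)$ terms of Equation 2, the spine crossovers with an improper parent, and $\mathcal E$. The first is quadratic in $x-x^*$ with coefficients $O(\varepsilon)$. Every monomial of the third contains an improper coordinate. Therefore

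$$\|r(x)\|\le C\big(\varepsilon W^2+\varepsilon^2+\iota(x)\big),\tag{10}$$

$$\|r(x)-r(\sigma x)\|\le C\big(\varepsilon W+\varepsilon^2+\iota(x)\big)\|d\|+C\iota(d).\tag{11}$$

Call a distribution $x_0$ on proper cells *admissible with bias $\beta$* if

$$\|x_0-x^*\|\le\varepsilon,\qquad x_0-\sigma x_0=\beta\big(\mathbf 1_{X_0^+}-\mathbf 1_{X_0^-}\big),\qquad|\beta|\ge2^{-b}.$$

Start the model at such an $x_0$. By symmetry we may assume $\beta>0$.

Let $d_t$ and $W_t$ be the values of $d$ and $W$ at $x_t$. Put $D_t=\ell(d_t)$, and write the restriction of $d_t$ to proper cells as $D_t\xi+y_t$. Then $D_0=\beta$, and $|y_0|\le BD_0$ for an absolute constant $B\ge1$.

Let $T=\lceil3b/h\rceil$. Since $b\le\varepsilon^{-1/2}$, Equation 3 gives

$$\iota(x_t)\le C\varepsilon^{5/2}\qquad(t\le T).\tag{12}$$

We shall choose constants in this order: $K$, then $K'$, then a small $\eta\in(0,1)$ and a large $a$. Finally $b$ is taken large. With $R_j=K(\varepsilon+D_j)$, consider the following conditions at time $j$:

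- **(a)** $|y_j|\le BD_j$ and, if $j\ge1$, $D_j\ge(1+h\lambda/2)D_{j-1}$.
- **(b)** $\iota(d_j)\le\varepsilon^{5/4}D_j$.
- **(c)** For all $k$: $\ \bar X_k\le R_j$, $\ \bar X_k+\bar P_k\le\frac32R_j$, $\ \bar Y_k\le2R_j$ and $\bar Z_k\le R_j$.
- **(d)** $W_j^2\le\varepsilon+D_j$.

They hold at $j=0$ if $K\ge1$. Suppose that they hold for all $j\le t$, where $t<T$ and $D_t<\eta$. We prove them at $t+1$.

*Size of the errors.* By (a) and (b) there is an absolute constant $C_1$ such that

$$\|d_j\|\le C_1D_j\quad(j\le t),\qquad h\sum_{j\le t}D_j\le4D_t.\tag{13}$$

Equations 10 and 12, together with (d), give $\|r(x_j)\|\le C\varepsilon(\varepsilon+D_j)$. Fix $K\ge\max(1,2C_1)$ large enough that

$$\|r(x_j)\|\le hR_j/2\qquad(j\le t).\tag{14}$$

Equations 11–13, together with (b) and (d), give

$$\|r(x_t)-r(\sigma x_t)\|\le Ch\big(\sqrt{\varepsilon+\eta}+\varepsilon^{1/4}\big)D_t.\tag{15}$$

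*Condition (a).* On proper cells,

$$d_{t+1}=d_t+hAd_t+r(x_t)-r(\sigma x_t).$$

For small $\eta$ and $\varepsilon$, Equations 7 and 15 yield

$$|D_{t+1}-(1+h\lambda)D_t|\le\tfrac{h\lambda}4D_t,\qquad|y_{t+1}|\le\big(1+\tfrac{h\lambda}4\big)BD_t+\tfrac{h\lambda}4D_t .$$

Thus $(1+h\lambda/2)D_t\le D_{t+1}\le2\eta$, and $|y_{t+1}|\le B(1+h\lambda/2)D_t\le BD_{t+1}$.

*Condition (b).* Summing Equation 4 and using Equations 12 and 13, we find for large $b$ that

$$\iota(d_{t+1})\le C\varepsilon^{5/2}\sum_{j\le t}D_j\le C\varepsilon^{3/2}D_t\le\varepsilon^{5/4}D_{t+1}.$$

*Condition (c).* Write $R=R_t$, and mark values at time $t+1$ with a prime. For small $\eta$ and $\varepsilon$ we have $R\le1/2$. Equations 5, 9 and 14 give

$$\bar Y_k'\le(1-h)2R+hR+\tfrac12hR\le2R,\qquad\bar Z_k'\le(1-h)R+\tfrac12hR\le R.$$

The flux $\Psi_k$ cancels in $\bar X_k+\bar P_k$, so

$$\begin{aligned}\bar X_k'+\bar P_k'&\le(1-12h)(\bar X_k+\bar P_k)+h\big(11\bar X_k+\bar X_{k+1}+\bar Y_k+\bar Z_k\big)+\tfrac12hR\\&\le\tfrac32R+hR\big(-18+15+\tfrac12\big)\le\tfrac32R.\end{aligned}$$

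Next, $0\le\bar P_k\le\frac32R-\bar X_k$ and $\|d_t\|\le R/2$. Equation 8 therefore gives $\Psi_k\ge\kappa_0\big(3R\bar X_k-\frac52R^2\big)$. The other terms of Equation 9 add at most $8hR$ to $\bar X_k$. Since $3\kappa_0R\le1$,

$$\bar X_k'\le(1-3\kappa_0R)\bar X_k+\tfrac52\kappa_0R^2+8hR\le R-\tfrac12\kappa_0R^2+8hR\le R.$$

The last step uses $\kappa_0R\ge p_c\varepsilon/3\ge16h$. As $R_{t+1}\ge R$, condition (c) follows.

*Condition (d).* At time $t+1$ the active cells have total mass at most $36R_{t+1}$, by (c). The improper cells have mass at most $C\varepsilon^{5/2}$.

The fuel and waste coordinates start within $\varepsilon$ of $x^*$. At step $j$ they move by at most $ChR_j$ in norm, because $S$ vanishes on them, $A$ reads only active coordinates, and Equation 14 holds. Using $hT\le3b+1$ and Equation 13, we obtain

$$W_{t+1}\le K'(b\varepsilon+D_{t+1}),$$

where $K'$ depends only on $K$ and $p_c$. Since $b^2\varepsilon=1/a$,

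$$W_{t+1}^2\le2K'^2\big(\varepsilon/a+2\eta D_{t+1}\big).$$

This proves (d) once $a\ge2K'^2$ and $4K'^2\eta\le1$, and completes the induction.

If $D_t<\eta$ for all $t<T$, then (a) gives

$$D_T\ge2^{-b}(1+h\lambda/2)^{3b/h}>1,$$

because $3\lambda/2>\ln2$ and $h$ is small. So $D_t$ reaches $\eta$ by time $T$ in every case. It has not done so at time $0$, as $D_0\le\varepsilon<\eta$. Finally, Equation 6 has sixteen terms, with coefficients in $(0,1]$. We have proved the following.

**Theorem 5 (Amplification).** *Let fitness be constant and fix $p_c\in(0,1]$. There are constants $a$ and $\eta>0$ such that the following holds for all large $b$. For every admissible $x_0$ with bias $\beta$ there is a time $1\le t_*\le T=O(b^3)$ such that $\ell(x_t-\sigma x_t)$ has the sign of $\beta$ for all $t\le t_*$, and has absolute value at least $\eta$ at $t_*$. In particular, some hyperspace $G$ satisfies*

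$$x_{t_*}(G)-x_{t_*}(\sigma G)\ge\eta/16 .$$

For example, take $x_0=(1-2^{-b})x^*+2^{-b}\mathbf 1_{X_0^+}$. Then $x_0$ and $\sigma x_0$ are at total variation distance $2^{-b}$. After $t_*$ generations, the frequencies they give to $G$ differ by at least $\eta/16$.

## 6 Consequences

### 6.1 Finite populations

A population of size $M$ cannot represent a bias much smaller than $1/M$. To compare run and model fairly, we start both from the same actual population.

Let $M$ be even, with $L^3\le M\le2^b$. Take $\lfloor\varepsilon M/8\rfloor$ programs of each of the shapes $X_0^+$ and $X_0^-$. Fill the remaining places with fuels, symmetrically under $\sigma$ and in the proportions $x^*$ up to rounding. Then replace *one* program of shape $X_0^-$ by one of shape $X_0^+$.

The resulting distribution $z_0$ satisfies $\|z_0-x^*\|\le\varepsilon/2+O(1/M)$. It is therefore admissible, with bias $2/M$. Let $t_*$ and $G$ be given by Theorem 5.

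The distributions $z_0$ and $\sigma z_0$ have the same support, and on it their ratio is $1+O(L/M)$. Each coordinate of $\Phi$ is a quadratic form with nonnegative coefficients, so the same is true of $\Phi(z_0)$ and $\Phi(\sigma z_0)$. Their $\chi^2$ divergence is thus $O(L^2/M^2)$. For $M$ independent draws the divergence is

$$\big(1+O(L^2/M^2)\big)^M-1=O(1/L).$$

Hence the first generations of the runs from $z_0$ and $\sigma z_0$ have laws within total variation distance $O(L^{-1/2})=O(1/b)$. By the Markov property, so do all later generations.

The second run is distributed as the mirror image of the first. It follows that

$$\big|E\,z_t(G)-E\,z_t(\sigma G)\big|=O(1/b)\qquad(t\ge1).$$

The model predicts a difference of at least $\eta/16$ at time $t_*$. So for large $b$ it is wrong by at least $\eta/40$ about $G$ or about $\sigma G$.

**Theorem 6 (Population size).** *Under the assumptions of Theorem 5, let $b$ be large and let $M$ be even, with $a^3b^6\le M\le2^b$. There are a population $z_0$ of $M$ binary trees of twelve shapes, a time $t=O(b^3)$ and a hyperspace $H$ such that*

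$$\big|E\,z_t(H)-\Phi^t(z_0)(H)\big|\ge\eta/40 .$$

*All programs in the run have $O(b^{12})$ nodes.*

### 6.2 Computing the prediction

Let $f$ be a Boolean circuit with $\nu$ inputs and acceptance probability $p\ne1/2$. Deciding whether $p>1/2$ is PP-hard. We may assume that $\nu$ is large, by adding unused inputs.

Put $b=2\nu$, and let $\theta$ be the power of two in $(\varepsilon/4,\varepsilon/2]$. The distribution

$$x_0=(1-\theta)x^*+\theta\big(p\,\mathbf 1_{X_0^+}+(1-p)\mathbf 1_{X_0^-}\big)$$

can be sampled exactly by a circuit constructed in polynomial time from $f$. It is admissible, because its bias $\theta(2p-1)$ has absolute value at least $\theta2^{1-\nu}\ge2^{-b}$.

Suppose that we can approximate the frequencies of the 32 active cells to within $\eta/100$ at every time $t\le T$. Then we can approximate each $D_t$ to within $\eta/3$. Take the first estimate whose absolute value exceeds $\eta/2$. By Theorem 5 it occurs no later than $t_*$. Its sign is that of the corresponding $D_t$, which is the sign of $2p-1$.

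**Theorem 7 (Hardness).** *Let fitness be constant and fix $p_c\in(0,1]$. The following problem is PP-hard under polynomial-time Turing reductions: given a circuit that samples a distribution $x_0$ on binary trees, a time $t$ in unary and a hyperspace $G$, approximate $\Phi^t(x_0)(G)$ to within $\eta/100$.*

In particular, unless $\mathrm{BPP}=\mathrm{PP}$, no polynomial-time algorithm can sample generation $t$ of the model from such inputs to within total variation distance $\eta/200$.

## 7 Choosing the Crossover Point First

On trees of different shapes, one-point crossover departs from GA crossover in two ways. Some links are unavailable, and the probability of an available link depends on how many others there are. We show that the first departure alone does not cause amplification.

Fix a set $\mathcal A$ of $n$ non-root addresses. We consider labelled programs whose non-root addresses all lie in $\mathcal A$. This class is closed under crossover.

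**Definition 8 (Address-first crossover).** *Let $\alpha$ be a fixed distribution on $\mathcal A$. With probability $p_c$, draw $e$ from $\alpha$ and cross over at $e$ if it is a common link. In all other cases copy the first parent.*

Write $\Phi_\alpha$ for the resulting map, and let $x_t=\Phi_\alpha^t(x_0)$. We trace the ancestry of nodes, as is done for strings in [11]. The additional ingredient is a conservation law for routes.

For a route $\pi$ to an address $e$, let $g|\pi$ be the subtree of $g$ at $e$ if $g$ has that route, and $\bot$ otherwise. Let $x_t^\pi$ be the law of $g|\pi$ under $x_t$. There are three cases for a crossover at $e'$.

- If $e'$ is $e$ or an ancestor of $e$, and is a common link, then $g|\pi$ is replaced by $g'|\pi$. The law is unchanged, because the parents are exchangeable and being a common link is a symmetric condition.
- If $e'$ and $e$ are incomparable, $g|\pi$ is unchanged.
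- If $e'$ is a node of $g|\pi$ strictly below $e$, with route $\pi'$, then the subtree there is replaced by $g'|\pi'$, unless that is $\bot$.

So $x_t^\pi$ is the law of the following chain. Start with $g|\pi$, where the *starting program* $g$ is drawn from $x_0$. At each step $j=1,\dots,t$, with probability $p_c$, draw an address from $\alpha$. If it names a non-root node of the current subtree, with route $\pi'$, take an independent sample from $x_{j-1}^{\pi'}$ and graft it there unless it is $\bot$.

We generate each such sample recursively, by a *donor chain* with its own starting program and addresses. The essential fact is that a chain returns $\bot$ exactly when its starting program lacks the route. One draw from $x_0$ therefore decides whether a graft succeeds.

Now evaluate the chain for the root lazily, determining the nodes of the output from the top down. Each determined node has a *source*, the starting program that supplies its label. It also has a *history*, which lists for each step the address, if any, drawn by the chain then holding the node. The root takes both from the outermost chain.

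Suppose that the parent of the node at $e$ has been determined. This fixes the route $\pi$ to $e$. The only grafts that can separate $e$ from its parent occur at steps where the parent's history shows $e$. Examine these steps from latest to earliest, drawing the starting program of each donor chain, until one has route $\pi$.

- If this happens at step $j$, that program is the source of $e$. The history of $e$ is the donor's before step $j$, and the parent's from step $j$ onwards.
- If it never happens, $e$ inherits its parent's source and history.

At most $t$ programs are drawn for each address. Thus a randomised procedure that does not depend on $x_0$ turns $q=1+nt$ independent samples from $x_0$ into one sample from $x_t$.

To pass to runs, fix a schema $H$ and put $\phi_j(z)=\Phi_\alpha^{t-j}(z)(H)$. By the procedure just described, $\phi_j(z)$ is the expectation of a $[0,1]$-valued function of $q$ independent draws from $z$.

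The probability that $q$ draws from a population of size $M$ pick some member twice is at most $q^2/M$. Given $z_j$, distinct members of generation $j+1$ are independent with law $\Phi_\alpha(z_j)$. Hence

$$\big|E[\phi_{j+1}(z_{j+1})\mid z_j]-\phi_j(z_j)\big|\le q^2/M .$$

Changing one member changes $\phi_{j+1}(z_{j+1})$ by at most $q/M$. By the Efron–Stein inequality its conditional variance is at most $q^2/M$.

So $\phi_t(z_t)-\phi_0(z_0)$ is a martingale term of variance at most $tq^2/M$, plus a term of absolute value at most $tq^2/M$. This proves the following.

**Theorem 9 (Address-first crossover).** *Consider address-first crossover on $n$ addresses, with constant fitness and no mutation, and put $q=1+nt$. Generation $t$ of the model can be sampled exactly from $q$ independent samples of generation $0$. For every initial population of size $M$ and every schema $H$,*

$$E\big|z_t(H)-\Phi_\alpha^t(z_0)(H)\big|\le\frac{tq^2}{M}+q\sqrt{\frac tM}.$$

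## 8 Discussion

### 8.1 Early and late stages of a run

If all programs have the same shape, one-point crossover is address-first crossover with $\alpha$ uniform on the links. Theorem 9 then gives the polynomial bound familiar from GAs. This agrees with the late-stage picture in [8].

While shapes compete, the two operators can behave very differently. The cells of Section 4 use only $O(b^{12})$ addresses in total, so Theorem 9 applies to the very populations used in Theorem 6. With address-first crossover, a size polynomial in $b$ is enough for them to follow the model. With one-point crossover, size $2^b$ is not.

The reason is that under one-point crossover a parent influences its offspring through parts that it does not transmit. Those parts change the number of common links, and so change the probability of every other exchange.

### 8.2 Scope

The negative results are worst-case results. Their initial populations are designed, and we claim nothing about standard initialisation methods. The constant $\eta$ is small, and the exponent 12 has not been optimised. Theorem 7 relies on the initial distribution being given by a circuit, whereas Theorems 5 and 6 need only explicit distributions on at most twelve shapes.

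Some definitions of one-point crossover also allow the root as a crossover point. An exchange at the root does not change the distribution, so this only adds one to the denominator of $\kappa$. Theorems 5–7 are unaffected.

## 9 Conclusions

One-point crossover on trees can sustain exponential amplification with no help from selection or mutation. This separates it from crossover on strings in two respects: the population size needed before its schema equation can be iterated, and the complexity of computing the iterates. The separation comes from choosing the crossover point uniformly among the common links, and it vanishes when the point is chosen independently of the parents.

Two questions remain open. One is whether prediction is PSPACE-hard, as it is for general quadratic systems. The other is whether it remains hard when the initial population is listed explicitly.
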